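# On Learning To Coordinate With Every Learner: Random Patience, a Memory Dichotomy, and Almost Everywhere Domination

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two players that learn the same class of partners need not coordinate with each other. We study when a single algorithm can coordinate with each member of a class with probability $\alpha$ and with *every algorithmic learner of that class* with probability $\beta$. For the finite-state, polynomial-time, or primitive recursive players having at most $k(t)$ memory states at time $t$, there are exactly two possibilities. If $k$ is bounded, then $\beta=1$ is attainable together with any $\alpha<1$. If $k$ is unbounded, however slowly it grows, the attainable pairs are those with $\alpha+\beta\le 1$. In the bounded case, $\alpha=1$ forces $\beta=0$, a bounded supply of random bits forces $\alpha+\beta\le1$, and almost no oracle can replace the coin.

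When the learners have computable mistake bounds, no restriction on memory is needed. This remains true when the learners and their bounds, but not the coordinator, use an oracle $A$, if and only if $A$ is not almost everywhere dominating.

The methods also answer a question of Loftin and Oliehoek. In the $N$-action coordination game, the optimal adaptive regret of computable algorithms against computable open-ended partners is exactly $1-1/N$.

## 1 Introduction

In Gold's paradigm [7], the object being learned does not react to the learner. Montagna and Osherson [14] removed this asymmetry. Two players emit bits simultaneously, each seeing the earlier bits of the other, and they *coordinate* if their streams agree from some point on. Every indexed class of total computable players can be learned in this sense, by enumeration [14]. Case, Jain, Montagna, Simi and Sorbi [4] showed that random bits enlarge the collection of learnable classes, and wondered whether natural systems of cooperating agents might need them. Their separating classes consist of players that announce the number of the machine they are designed to defeat.

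In the situation that motivates the paradigm, however, *both* parties are trying to learn. A player may *follow*, by predicting its partner, or it may *lead*, by behaving simply until it is predicted. Two followers can chase each other forever, and a leader fails against a partner that will not adapt. Moreover, a slow learner looks for an arbitrarily long time like a partner that will not adapt. The present paper is about the resulting question.

> Can an algorithm learn a class $\mathcal C$ and also coordinate with every algorithm that learns $\mathcal C$?

Nothing is assumed about the speed or design of the other learner. It may even have been built from our own program.

Let $\alpha$ be the probability of success guaranteed against members of $\mathcal C$, and $\beta$ the probability guaranteed against learners of $\mathcal C$. Choosing a role at random at the outset gives $\alpha+\beta=1$. This is just a team of two deterministic machines, and Pitt's characterization of probabilistic inference by teams [16] might suggest that nothing better exists.

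Our main result (Theorem 4) says that this depends on whether the members of $\mathcal C$ have bounded memory. In Section 3 we construct, for bounded memory, a coordinator with $\alpha\ge1-\varepsilon$ and $\beta=1$. For example, one algorithm learns each eventually periodic sequence with probability $0.99$ and coordinates almost surely with every algorithm that learns those sequences. In Section 4 we show that any unbounded allowance of memory forces $\alpha+\beta\le1$. We also show that the coordinator of Section 3 can dispense neither with its $\varepsilon$ nor with its unbounded supply of random bits.

Section 5 concerns learners with mistake bounds. These can be led whatever the memory of $\mathcal C$, and Theorem 14 characterizes the oracles they may be given without spoiling this. Section 6 concerns partners that accept one of $N$ conventions, unknown to us.

Earlier guarantees against adaptive partners typically assume that the partner runs the same algorithm [17], or that its delay in responding obeys a known bound [5,8]. Leshno and Sudan [12] use randomization to break symmetry, and Nachbar [15] gives an obstacle to mutual Bayesian learning. The closest work is that of Loftin and Oliehoek [13]. They show that no strategy succeeds with all partners whose delays are unrestricted. Their partners may be noncomputable, and they leave the computable case open. Theorem 16 settles that case and replaces their regret bound, which tends to $1/2$ as $N\to\infty$, by the optimal $1-1/N$.

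Several tools are borrowed. Lemma 5 is an on-line form of the "fireworks" method, which goes back to Kurtz [11] and Kautz [9]; see [1,18]. Theorem 9(a) adapts the idea of [13, Theorem 5.6]. Section 5 relies on a theorem of Kjos-Hanssen, Miller and Solomon [10]. Section 6 uses a probabilistic analogue of the locking sequences of Blum and Blum [3].

## 2 Mathematical preliminaries

For a finite or infinite sequence $x$, we write $x\upharpoonright n$ for its prefix of length $n$, and $x[m,n)$ for its block at positions $m,\dots,n-1$. We fix an acceptable numbering $\{\varphi_e\}$ of the partial computable functions. Parameters $\alpha,\beta,\varepsilon,\eta$ are rational.

A *player* is a partial function from $\{0,1\}^*$ to $\{0,1\}$. When two players meet, the move of each at position $n$ is its value on the first $n$ moves of the other. A *clash* is a position at which the moves differ. The players *coordinate*, and each *learns* the other, if all moves are defined and there are finitely many clashes.

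The *reply* of a total player $G$ to $x$ is the sequence $G\langle x\rangle$, of the same length as $x$, given by $G\langle x\rangle(n)=G(x\upharpoonright n)$. A total player is *blind* if its value depends only on the length of its input. We identify a blind player with the sequence it plays. A *finite variant* of a total player is a total player differing from it on finitely many inputs.

A *probabilistic player* $PM$ is an oracle machine. For each sequence $X$ of fair coin tosses it computes a possibly partial player $PM^X$. Different players have independent coins. We say that $PM$ *uses boundedly many random bits* if, for some $\ell$, the player $PM^X$ depends only on $X\upharpoonright\ell$.

This is the more liberal model of [4, footnote 3], in which old tosses may be remembered, so our negative results cover both models of that paper. For each coordinator we construct, the probability of the next move given the visible history is a computable rational. Our positive results therefore hold in both models too.

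**Definition 1** The *width* of a total player $G$ at time $t$ is the number of distinct functions $\tau\mapsto G(\sigma\tau)$ with $|\sigma|=t$. For a class $\mathcal S$ and a function $k:\mathbb N\to\mathbb N^+$, let $\mathcal S_k$ consist of the members of $\mathcal S$ whose width at each time $t$ is at most $k(t)$.

Width counts the memory states needed by a player that has a clock. The blind players are those of width $1$. A player that depends only on the last $j$ bits it has seen has width at most $2^j$.

**Definition 2** A class $\mathcal S=\{C_0,C_1,\dots\}$ of uniformly computable total players is *standard* if:

(S1) it contains every eventually periodic sequence;

(S2) it is closed under finite variants;

(S3) for all $G_0,\dots,G_r\in\mathcal S$ and strings $\sigma_0,\dots,\sigma_r$ of a common length $t$, there is a blind $x\in\mathcal S$ such that no $G_i$ learns $\sigma_i\cdot x[t,\infty)$.

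The finite-state players, the polynomial-time players, and the primitive recursive players form standard classes. Only (S3) needs comment. Put $x(n)=0$ for $n<t$, and for $n\ge t$ put
$$x(n)=1-G_i(\sigma_i\cdot x[t,n)),\qquad i=n \bmod (r+1).$$
In the three cases $x$ is, respectively, eventually periodic, computable in time polynomial in $n$, and primitive recursive.

N.B. Through Section 5, $\mathcal S$ is a fixed standard class. By padding the enumeration, we assume that an index of $\sigma0^\infty$ can be computed from $\sigma$.

The *enumeration rule* $E$ is as follows. If our past moves are $\sigma$ and the partner's are $\tau$, play $C_i(\sigma)$ for the least $i$ with $C_i\langle\sigma\rangle=\tau$. Such an $i$ exists by (S1). Against $C_j$, each clash at a position where $E$ is used permanently refutes an index below $j$. So there are at most $j$ such clashes, whatever is played at other positions.

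**Definition 3** A *learner of* $\mathcal C$ is a probabilistic player that coordinates with each member of $\mathcal C$ with probability $1$. Deterministic computable players are included. A pair $(\alpha,\beta)\in[0,1]^2$ is *attainable for* $\mathcal C$ if some probabilistic player coordinates with each member of $\mathcal C$ with probability at least $\alpha$, and with each learner of $\mathcal C$ with probability at least $\beta$.

Every pair with $\alpha+\beta\le1$ is attainable for $\mathcal S_k$: use $E$ forever with probability $\alpha$, and play $0^\infty$ otherwise.

## 3 A coordinator for all learners

Our main theorem is the following dichotomy.

**Theorem 4** *Let $k:\mathbb N\to\mathbb N^+$ be computable and nondecreasing.*

*(a) If $k$ is bounded, then $(\alpha,\beta)$ is attainable for $\mathcal S_k$ if and only if $\alpha<1$ or $\beta=0$.*

*(b) If $k$ is unbounded, then $(\alpha,\beta)$ is attainable for $\mathcal S_k$ if and only if $\alpha+\beta\le1$.*

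*(c) In either case, a player using boundedly many random bits can attain only pairs with $\alpha+\beta\le1$.*

**Interpretation.** Require the same probability of success against all partners. For bounded memory, the best guarantee is $0$ without random bits and $1/2$ with any fixed positive number of them. With an unlimited supply it is arbitrarily close to $1$, but never $1$. For unbounded memory, which includes $\mathcal S$ itself, nothing improves on one initial coin toss.

This section proves the positive part. A leader has to be patient enough for every algorithm, yet run little risk of being patient forever. It achieves this by occasionally waiting for a randomly chosen computation to halt.

The *lottery with parameter* $c\ge1$ is consulted at an increasing sequence of times. At a consultation at time $t$, an index $e\le t$ is *eligible* if $\varphi_e(t')$ halts within $t$ steps for every earlier consultation time $t'$ at which $e$ was eligible. The lottery tosses $t+c$ fresh coins. If the outcome begins with $0^{e+c-1}1$ for an eligible $e$, then $e$ is *drawn*. Otherwise nothing is drawn. Thus an eligible $e$ is drawn with probability $2^{-e-c}$.

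**Lemma 5** *Suppose that whether the lottery is consulted at time $t$ depends only on coins tossed earlier.*

*(a) The probability that some $e$ is drawn at a time $t$ with $\varphi_e(t)\uparrow$ is at most $2^{1-c}$.*

*(b) Let $\varphi_e$ be total. Almost surely, if there are infinitely many consultations, then $e$ is drawn infinitely often.*

**Proof.** (a) If $e$ is eligible at $t$ and $\varphi_e(t)\uparrow$, then $e$ is never eligible again. So each run contains at most one such consultation for $e$. Whether a consultation is of this kind is determined before its coins are tossed. Hence $e$ contributes probability at most $2^{-e-c}$. Now sum over $e$.

(b) Suppose there are infinitely many consultations. If $e$ were eligible only finitely often, the finitely many relevant computations would all halt, making $e$ eligible at every late consultation. So $e$ is eligible infinitely often. Each time, it is drawn with conditional probability $2^{-e-c}$, and the conditional Borel–Cantelli lemma applies. ∎

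**Theorem 6** *For all $W\ge1$ and $\varepsilon>0$ there is a probabilistic player $U$ such that:*

*(a) $U$ coordinates with each member of $\mathcal S$ of width at most $W$ with probability at least $1-\varepsilon$;*

*(b) $U$ coordinates with probability $1$ with every learner of the eventually periodic sequences.*

**Proof.** Choose $c\ge 1$ with $(W+1)2^{1-c}\le\varepsilon$. The player $U$ starts by *following*, that is, by using $E$. If a clash occurs at position $t-1$ while it is following, it consults the lottery at time $t$. If nothing is drawn, it continues to follow. If $e$ is drawn, it *leads*:

1. Put $m=t+c$ and choose $w\in\{0,1\}^m$ uniformly with fresh coins.
2. Play $www\cdots$ from position $t$, running $\varphi_e(t)$ for one step per move.
3. If the computation halts with value $s$, continue at least until the block of positions $[t+sm,\,t+(s+1)m)$ has been played.
4. If that block contains no clash, say that the partner *passes*, and go on repeating $w$ forever. Otherwise resume following.

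(a) Let the partner be $C_j$, of width at most $W$. At most $j$ clashes occur while $U$ follows. So $U$ succeeds unless it leads forever, which requires either a divergent computation or a pass. By Lemma 5(a), the first has probability at most $2^{1-c}$.

Consider a lead beginning at $t$, and condition on everything before the choice of $w$. If $\varphi_e(t)$ converges, its value $s$ is now fixed. From position $t+sm$ on, the partner acts as one of at most $W$ functions $R$, and this list of functions does not depend on $w$. A pass requires
$$R(w\upharpoonright l)=w(l)\qquad\text{for all } l<m.$$
For each $R$, exactly one $w$ satisfies these equations. So the conditional probability of a pass is at most $W2^{-t-c}$. Summing over $t$, the total probability of failure is at most $(W+1)2^{1-c}\le\varepsilon$.

(b) Let $F$ be a learner of the eventually periodic sequences. There are countably many such sequences. Hence, for almost every coin sequence $Z$, the player $F^Z$ learns all of them, and in particular is total.

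Call $s$ a *checkpoint of $F^Z$ for $t$* if
$$F^Z(\sigma\cdot w^s\cdot(w\upharpoonright l))\downarrow=w(l)\qquad\text{whenever } |\sigma|=t,\ |w|=t+c,\ l<t+c.$$
Fix $t$. Only finitely many sequences $\sigma w^\infty$ are involved, so almost surely all large $s$ are checkpoints. The probability that $s$ is a checkpoint therefore tends to $1$. It is also computably approximable from below, uniformly in $s$ and $t$. By searching, we obtain a total $\varphi_e$ such that $\varphi_e(t)$ is a checkpoint for $t$ with probability greater than $1-2^{-t}$.

By the Borel–Cantelli lemma, for almost every $Z$ the value $\varphi_e(t)$ is a checkpoint for all large $t$. Fix such a $Z$ for which $F^Z$ also learns every eventually periodic sequence, and let $U$ play against $F^Z$.

If $e$ is drawn at a large time, the partner passes and consultations cease. By Lemma 5(b), then, there are almost surely only finitely many consultations. In that case either $U$ eventually follows without any clash, or it leads forever. If it leads forever, its stream is eventually periodic, and $F^Z$ learns it. Either way they coordinate. Fubini's theorem finishes the proof. ∎

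Random bits have two roles here. The lottery supplies patience that no algorithm can always outlast. The secret word $w$ tests whether the partner is adapting, so that $U$ can commit itself without knowing when the partner's mistakes will end.

## 4 Limits on leading and following

A *table of length $t$* is a function $T$ from the strings of length less than $t$ to $\{0,1\}$. It specifies a player's first $t$ moves. For a finite or infinite sequence $u$, let $T*u$ be the table or player that acts as $T$ and then plays $u$ blindly.

Given $T$, let $\sigma_i$ be its $t$ moves against $C_i$. For a finite $u$, put
$$v_i(u)=C_i\langle\sigma_i u\rangle[t,\,t+|u|).$$
This is the block with which $C_i$ answers $u$.

Say that $PM^X$ *escapes* $(T,u,r)$ if, against $T*u$, its first $t+|u|$ moves are defined and its block at positions $[t,t+|u|)$ differs from each of
$$u,\ v_0(u),\ \dots,\ v_r(u).$$
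In other words, it clashes, and it also distinguishes itself from $C_0,\dots,C_r$. An escape is witnessed by a finite computation on a finite prefix of $X$.

**Lemma 7** *Let $T$ have length $t$. Suppose that, for every blind $y\in\mathcal S$, $PM$ coordinates with $T*y[t,\infty)$ with probability at least $\alpha$. Then for all $r$ and $\eta>0$ there are arbitrarily long $u$ such that $PM$ escapes $(T,u,r)$ with probability greater than $\alpha-\eta$.*

**Proof.** Take $\ell$ with $2^{-\ell}<\eta$. For each $X$ there is at most one $w\in\{0,1\}^\ell$ such that $PM^X$ matches $T*w$ at all positions in $[t,t+\ell)$. So we can fix a $w$ for which this happens with probability at most $2^{-\ell}$.

Apply (S3) to the players $C_i$ and the strings $\sigma_iw$, for $i\le r$. Using (S2), we obtain a blind $y\in\mathcal S$ with $y[t,t+\ell)=w$ such that no $C_i$ with $i\le r$ learns $\sigma_i\cdot y[t,\infty)$.

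With probability greater than $\alpha-\eta$, the player $PM^X$ both coordinates with $T*y[t,\infty)$ and clashes in $[t,t+\ell)$. For such an $X$, its stream eventually agrees with $y$, whereas none of the replies $C_i\langle\sigma_i\cdot y[t,\infty)\rangle$ does. So it escapes $(T,u,r)$ for every sufficiently long prefix $u$ of $y[t,\infty)$. Fatou's lemma gives the result. ∎

Since escapes have finite witnesses, such a $u$ can be found by effective search.

**Theorem 8** *Let $k$ be computable, nondecreasing and unbounded. Suppose that $PM$ coordinates with probability at least $\alpha$ with each member of $\mathcal S_k$ that is a finite variant of a blind member. Then for every $\varepsilon>0$ there is a total computable deterministic $F$ that learns all of $\mathcal S$ and coordinates with $PM$ with probability at most $1-\alpha+\varepsilon$.*

**Interpretation.** One cannot compute how long $PM$ is prepared to lead, so $F$ cannot simply outwait it. Instead, $F$ reopens a dispute whenever it has verified that doing so will dislodge a definite amount of probability. Against any fixed member of $\mathcal S$, this can happen only finitely often.

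**Proof.** Put $\eta=\varepsilon/3$. We define $F$ in rounds $[t_r,t_{r+1})$, keeping $k(t_r)\ge2(r+1)$. At the start of round $r$, $F$ has a *pointer* $i\le r$, which depends on the opponent's past moves. Before position $t_0$ it plays $0$, and its first pointer is $0$.

*Round $r$.* Let $T$ be the table of length $t_r$ defined so far, with its associated $\sigma_i$ and $v_i$. Search for:

- a nonempty string $u$ with $k(t_r+|u|)\ge2(r+2)$; and
- a finite prefix-free set of coin strings, of total measure greater than $\alpha-\eta$, each witnessing that $PM$ escapes $(T,u,r)$.

Put $t_{r+1}=t_r+|u|$. Let $d_i$ be the measure of those witnesses on which the pointer at time $t_r$ is $i$. Say that $i$ is *challenged* in round $r$ if $d_i\ge\eta2^{-i-1}$.

Let $z_i$ be the unique string of length $|u|$ with $v_i(z_i)=z_i$. It is obtained by predicting $C_i$ one bit at a time. With pointer $i$, the player $F$ plays the block
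$$u_i=\begin{cases}u,&\text{if } i \text{ is challenged in round } r;\\ z_i,&\text{otherwise.}\end{cases}$$
The pointer remains $i$ if the opponent's block in this round is $v_i(u_i)$. Otherwise it becomes $i+1$.

We verify three claims.

(i) *Every search terminates.* Let $y\in\mathcal S$ be blind. The player $T*y[t_r,\infty)$ is a finite variant of $y$. Its width is $1$ up to time $t_0$ and from time $t_r$ on. Within a round $q<r$, its future behavior is determined by the pointer $i\le q$ and by one further bit: whether the opponent's current block has so far agreed with $v_i(u_i)$. Its width there is at most $2(q+1)\le k(t_q)$. So it belongs to $\mathcal S_k$, and Lemma 7 applies. Hence $F$ is total and computable.

(ii) *$F$ learns $\mathcal S$.* First consider the play of $PM$ against $F$. If $i$ is challenged in round $r$, then on the witnesses counted by $d_i$ this play coincides with the play against $T*u$ through the end of the round. So, with probability at least $\eta2^{-i-1}$, the pointer moves from $i$ to $i+1$ in round $r$. These events are disjoint for different $r$. Thus each $i$ is challenged only finitely often.

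Now let the opponent be $C_j$. If the pointer is $j$, the opponent's block is $v_j(u_j)$, so the pointer never exceeds $j$. It therefore settles at some $i\le j$. In all late rounds $i$ is unchallenged and the pointer does not move. In those rounds $F$ plays $z_i$ and the opponent plays $v_i(z_i)=z_i$.

(iii) *$PM$ fails with probability at least $\alpha-2\eta$.* In each round, the unchallenged indices have total $d_i$ less than $\eta$. So, with probability greater than $\alpha-2\eta$, the round contains a clash and increases the pointer. Let $D$ be the set of coin sequences for which this happens in infinitely many rounds. Then $\Pr(D)\ge\alpha-2\eta$, and coordination fails on $D$. ∎

The next theorem assumes success on blind players only.

**Theorem 9** *Suppose that $PM$ coordinates with each blind member of $\mathcal S$ with probability at least $\alpha$.*

*(a) If $\alpha=1$, then for every $\varepsilon>0$ some total computable $F$ learns $\mathcal S$ and coordinates with $PM$ with probability at most $\varepsilon$. Moreover, the number of clashes of $F$ with $C_j$ is bounded by a computable function of $j$.*

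*(b) If $PM$ uses boundedly many random bits, then some total computable $F$ learns $\mathcal S$ and coordinates with $PM$ with probability at most $1-\alpha$.*

**Proof.** Let $\{\eta_r\}$ be a computable sequence of positive rationals. Apply Lemma 7 repeatedly to blind tables; its hypothesis holds by (S2). This yields a computable sequence $x$ and computable times $0=t_0<t_1<\cdots$ such that $PM$ escapes $(x\upharpoonright t_r,\ x[t_r,t_{r+1}),\ r)$ with probability greater than $\alpha-\eta_r$. We call this *escaping in round $r$*. Note that $C_j$, playing against $x$, escapes in no round $r\ge j$.

(a) Take $\eta_r=\varepsilon2^{-r-1}$. Let $F$ play $x$ until its opponent completes a round without escaping, and use $E$ afterwards. Against $C_j$ it has at most $t_{j+1}+j$ clashes. With probability at least $1-\varepsilon$, $PM$ escapes, and hence clashes, in every round.

(b) Suppose $PM$ uses $\ell$ bits. All probabilities concerned are multiples of $2^{-\ell}$, so we may round $\alpha$ up to such a multiple. Take $\eta_r=2^{-\ell}$. Then $PM$ escapes in each round with probability at least $\alpha$. Consequently, at least a fraction $\alpha$ of the $2^\ell$ coin strings escape in infinitely many rounds.

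Against $x$, these coin strings produce finitely many infinite computable streams, none of which is any $C_j\langle x\rangle$. Let $F$ play $x$ while its opponent's stream is a prefix of one of them, and use $E$ afterwards. Every $C_j$ triggers the switch, so $F$ learns $\mathcal S$. On the selected coin strings, $PM$ clashes with $F$ infinitely often. ∎

**Proof of Theorem 4.** The class $\mathcal S_k$ contains all blind members of $\mathcal S$, and a learner of $\mathcal S$ is a learner of $\mathcal S_k$. Pairs with $\alpha+\beta\le1$ are always attainable. So part (a) follows from Theorems 6 and 9(a), part (b) from Theorem 8, and part (c) from Theorem 9(b). ∎

A typical oracle, fixed in advance, is no substitute for the coin.

**Corollary 10** *The oracles that compute a deterministic player learning both the blind members of $\mathcal S$ and all computable deterministic learners of $\mathcal S$ form a set of measure zero.*

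**Proof.** Suppose not. By countable additivity and the Lebesgue density theorem, one machine works for more than $2/3$ of the oracles extending some string $\rho$. Run this machine with oracle $\rho X$, where $X$ is the coin sequence.

A deterministic player that learns all blind members of $\mathcal S$ also learns their finite variants. Indeed, the stream produced by such a variant in any play is itself a blind member of $\mathcal S$. We now contradict Theorem 8 with $k(t)=t+1$, $\alpha=2/3$ and $\varepsilon=1/6$. ∎

The player $U$ may fail with probability $\varepsilon$, while the learners it leads succeed with probability $1$. This asymmetry cannot be removed.

**Proposition 11** *Suppose that $PM$ learns each eventually periodic sequence with probability at least $\alpha$. For all $W$ and $\varepsilon>0$, some probabilistic $F$ learns each member of $\mathcal S$ of width at most $W$ with probability at least $1-\varepsilon$, and coordinates with $PM$ with probability at most $1-\alpha+\varepsilon$.*

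**Proof.** Choose $m\ge1$ with $W2^{-m}\le\varepsilon$. Choose $s$ so that, for each $w\in\{0,1\}^m$, $PM$ matches the last copy of $w$ in $w^{s+1}$ with probability at least $\alpha-\varepsilon$. Let $F$ play $w^{s+1}$ for a random $w$. If the last copy is matched, $F$ plays fair coin tosses forever, and coordination then has probability $0$. Otherwise it uses $E$. As in Theorem 6(a), a player of width at most $W$ matches the last copy with probability at most $W2^{-m}$. ∎

## 5 Mistake bounds and almost everywhere domination

The learner constructed in Theorem 8 makes finitely many mistakes on each member of $\mathcal S$, but the construction gives no way to compute how many. In this section we determine exactly how hard such a bound must be to compute.

**Definition 12** An *$A$-bounded learner* is an $A$-computable total deterministic player $F$ for which there is an $A$-computable function $b$ such that $F$ has at most $b(j)$ clashes with each $C_j$.

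An oracle $A$ is *almost everywhere dominating* [6] if, for almost every $X$, each total $X$-computable function is eventually dominated by an $A$-computable function. Write $K^A$ for prefix-free Kolmogorov complexity relative to $A$.

**Fact 13** [10, Corollaries 2.7 and 3.3] *The following are equivalent.*

*(i) $A$ is almost everywhere dominating.*

*(ii) A single $A$-computable function eventually dominates every total $X$-computable function, for almost every $X$.*

*(iii) $K^A(\rho)\le K^{\emptyset'}(\rho)+O(1)$ for all strings $\rho$.*

**Theorem 14** *In Definition 3, take $\mathcal C=\mathcal S$ and replace learners by $A$-bounded learners. The coordinator has no access to $A$.*

*(a) If $A$ is not almost everywhere dominating, the attainable pairs are those with $\alpha<1$ or $\beta=0$. For each $\alpha<1$, one coordinator attains $(\alpha,1)$ for all such $A$.*

*(b) If $A$ is almost everywhere dominating, the attainable pairs are those with $\alpha+\beta\le1$.*

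**Interpretation.** Take $A=\emptyset$. Then one algorithm learns each polynomial-time player with probability $1-\varepsilon$ and almost surely coordinates with every computable learner of those players that has a computable mistake bound. The same algorithm copes with learners using some high oracles, since these need not be almost everywhere dominating [2]. It cannot cope with learners using the halting problem.

For (a) we need a second kind of lottery.

**Lemma 15** *For each $\varepsilon>0$ there are a computable sequence of computations $\gamma_j$ and a computable sequence of dyadic probabilities $p_j$ such that*
$$\sum\{p_j:\gamma_j \text{ diverges}\}\le\varepsilon,$$
*and, for every function $B$ computable in an oracle that is not almost everywhere dominating,*
$$\sum\{p_j:\gamma_j\text{ does not halt within } B(j)\text{ steps}\}=\infty.$$

**Proof.** The set $I=\{(\rho,n):K^{\emptyset'}(\rho)\le n\}$ is $\Sigma^0_2$. By Kraft's inequality, $\sum_{(\rho,n)\in I}2^{-n}\le2$. Take a partial computable $\psi$ such that $q\in I$ if and only if $\psi(q,l)\uparrow$ for some $l$. Choose $c\ge1$ with $2^{1-c}\le\varepsilon$.

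Enumerate without repetition the pairs $(q,l)$ such that $\psi(q,l')\downarrow$ for all $l'<l$. If the $j$-th pair is $(q,l)$ with $q=(\rho,n)$, let $\gamma_j$ be the computation of $\psi(q,l)$, and let $p_j=2^{-n-c}$. Each $q\in I$ contributes exactly one divergent computation, and other $q$ contribute none. This gives the first inequality.

Suppose the second sum is finite for some $B\le_TA$. Let $J$ be the set of those $q$ contributing some $\gamma_j$ that does not halt within $B(j)$ steps. Then $J$ is computably enumerable in $A$, it contains $I$, and $\sum_{(\rho,n)\in J}2^{-n}<\infty$. As in [10, Theorem 2.6], the Kraft–Chaitin theorem gives $K^A(\rho)\le n+O(1)$ for all $(\rho,n)\in J$. By Fact 13, $A$ is almost everywhere dominating. ∎

**Proof of Theorem 14.** Pairs with $\alpha+\beta\le1$ are attainable as before.

(a) Theorem 9(a) excludes $\alpha=1$ with $\beta>0$. For $\alpha<1$, apply Lemma 15 with $\varepsilon=1-\alpha$ and define a player $V$ as follows.

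It starts by following with $E$. Number the clashes that occur while it follows by $j=0,1,\dots$. Let $\tau_j$ be the position just after clash $j$, or $\infty$ if there is no such clash. At $\tau_j$, with probability $p_j$, the player starts to lead. While leading, it plays $0$ and performs one step of $\gamma_j$ *at each clash*. It resumes following when $\gamma_j$ halts.

Against a member of $\mathcal S$, finitely many clashes occur while $V$ follows. A lead whose computation is convergent also contains finitely many clashes. So $V$ fails only if it selects a divergent computation, which has probability at most $\varepsilon$.

Now let $F$ be an $A$-bounded learner. If some $\tau_j$ is infinite, then $V$ either eventually follows without clashes or eventually plays only $0$. In both cases it coordinates with $F$. Suppose, for a contradiction, that all $\tau_j$ are finite with probability greater than some rational $\theta>0$.

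Since $F$ is total and $A$-computable, we can find, computably in $A$, numbers $n_j$ with $\Pr(\tau_j\le n_j)>\theta$. From the mistake bound we then compute a bound $B(j)$ on the number of clashes of $F$ with any $\sigma0^\infty$ such that $|\sigma|\le n_j$.

Consider a $j$ for which $\gamma_j$ does not halt within $B(j)$ steps. With probability greater than $\theta p_j$, we have $\tau_j\le n_j$ and $V$ starts to lead at $\tau_j$. That lead contains at most $B(j)$ clashes, so it never ends. These events are disjoint for distinct $j$. The corresponding $p_j$ therefore sum to at most $1/\theta$, contradicting Lemma 15.

(b) Suppose $PM$ learns each member of $\mathcal S$ with probability at least $\alpha$. Take $F$, $\eta$, $t_r$ and $D$ from the proof of Theorem 8, with $k(t)=t+1$.

For $X\in D$, let $f^X(i)$ be the first round that starts with pointer greater than $i$ in the play of $PM^X$ against $F$. This is a total $X$-computable function. Take the function of Fact 13(ii), make it nondecreasing, and add a sufficiently large constant. We obtain $g\le_TA$ and a set $D'\subseteq D$ of measure at least $\alpha-3\eta$ on which $f^X(i)\le g(i)$ for all $i$.

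Let $F'$ act as $F$ until some round $r$ starts with a pointer $i$ such that $r\ge g(i)$. From then on let it use $E$.

Against $C_j$ the pointer is at most $j$, so the switch occurs by round $g(j)$. There are thus at most $t_{g(j)}+j$ clashes, and $F'$ is an $A$-bounded learner. On $D'$, a round $r$ starting with pointer $i$ satisfies $r<f^X(i)\le g(i)$, so the switch never occurs and coordination fails. Hence $\beta\le1-\alpha+3\eta$, and $\eta$ was arbitrary. ∎

It is open for which oracles $A$ Theorem 6 extends to all $A$-computable learners, without mistake bounds.

## 6 Partners with an unknown convention

N.B. In *this* section there are $N\ge2$ possible moves, called *actions*. Players, tables and clashes are defined as before.

A player's *value* against a partner is the limit inferior, as $t\to\infty$, of the expected fraction of the first $t$ positions that are not clashes. Following [13], a partner is *open-ended* if the value of adopting a constant action does not depend on the history after which it is adopted. A player's *adaptive regret* is the best value of a constant action minus the player's own value.

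For $N\ge3$, Loftin and Oliehoek [13, Theorem 4.7] force regret arbitrarily close to $\frac12(1-2/N)^2$, using a possibly noncomputable open-ended partner. In [13, Section 5.5] they ask whether a computable algorithm can avoid regret against all computable open-ended partners.

Say that a total player *accepts* the action $a$ if it learns every sequence that is eventually $a$.

**Theorem 16** *Let $PM$ be total with probability $1$, and let $\varepsilon>0$. There are an action $a$ and a total computable deterministic player $F$ such that:*

*(a) $F$ accepts $a$;*

*(b) every sequence that is eventually some constant $a'\ne a$ has value $0$ against $F$;*

*(c) $PM$ has value at most $1/N+\varepsilon$ against $F$.*

**Interpretation.** By (a) and (b), $F$ is open-ended, and by (c) the regret of $PM$ is at least $1-1/N-\varepsilon$. This is optimal, since uniformly random play has value $1/N$ against every partner. By Fatou's lemma, $PM$ also coordinates with $F$ with probability at most $1/N+\varepsilon$. So no algorithm guarantees more than is obtained by guessing the convention at the outset.

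**Proof.** Put $\eta=\varepsilon/2$. For a table $T'$ of length $t'>0$, let $\mathrm{pay}(T')$ be the expected fraction of non-clashes among the first $t'$ positions when $PM$ plays against $T'$. If $T'$ properly extends a table $T$ of length $t$, put
$$s_a(T,T')=\mathrm{pay}(T')+\Pr\big(PM\text{ plays } a\text{ throughout }[t,t')\text{ against }T'\big).$$
Since $PM$ is almost surely total, these are uniformly computable reals. Call $T$ *$a$-locking* if $s_a(T,T')\ge1/N+\eta$ for every proper extension $T'$.

*Claim.* There are an action $a$ and a table $T_0$ such that no table $T\supseteq T_0$ is $a$-locking.

*Proof of Claim.* Otherwise, naming the actions $1,\dots,N$, we can choose tables $T^1\subseteq\dots\subseteq T^N$ with each $T^a$ being $a$-locking. Let $t$ be the length of $T^N$. Extend $T^N$ at random as follows. At position $t$, play anything. After that, while the opponent keeps repeating the action it used at position $t$, play a different action. Once it has changed its action, play independent uniformly random actions.

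Let $q_a$ be the probability that $PM$ plays $a$ at all positions from $t$ on. The first change of action accounts for at most one non-clash, and each later position is a non-clash with probability $1/N$. So the expected fraction of non-clashes tends to $(1-\sum_{a'}q_{a'})/N$.

Each finite part of this random extension is a mixture of tables extending $T^a$. Averaging the locking inequality over the mixture and letting the length tend to infinity, we get
$$\frac{1-\sum_{a'}q_{a'}}{N}+q_a\ \ge\ \frac1N+\eta\qquad\text{for every }a.$$
But the average over $a$ of the left side is $1/N$. This proves the claim.

Fix $a$ and $T_0$ as in the claim. For a string $\sigma$, let $\sigma^\circ$ be $\sigma$ with its trailing $a$'s removed. Fix computable positive rationals $\delta(\rho)$, indexed by all strings $\rho$, with sum at most $\eta$. We build $F$ as the union of tables $T_0\subset T_1\subset\cdots$.

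Given $T_r$, of length $t_r$, search for a proper extension $T'$, of length $t'$, with $s_a(T_r,T')<1/N+\eta$. For $|\sigma|=t_r$, let $d(\sigma)$ be the probability that, against $T'$, the player $PM$ begins with $\sigma$ and plays some action other than $a$ in $[t_r,t')$. By approximating these numbers, *mark* some of the strings $\sigma$ so that
$$\sigma\text{ marked}\ \Rightarrow\ d(\sigma)>\delta(\sigma^\circ)/2,\qquad \sigma\text{ unmarked}\ \Rightarrow\ d(\sigma)<\delta(\sigma^\circ).$$
Put $t_{r+1}=(r+2)t'$. At positions in $[t_r,t')$, the table $T_{r+1}$ acts as $T'$ if the opponent began with a marked string, and plays $a$ otherwise. At positions in $[t',t_{r+1})$ it always plays $a$. These final stretches give (b).

For (a), consider a sequence $\rho a^\infty$, where $\rho$ does not end in $a$. Suppose $t_r\ge|\rho|$ and the prefix of length $t_r$ is marked. Then, with probability greater than $\delta(\rho)/2$, the stream of $PM$ against $F$ begins with $\rho$ and has its next move other than $a$ in $[t_r,t_{r+1})$. These events are disjoint for different $r$. So only finitely many prefixes are marked, and $F$ eventually plays only $a$ against $\rho a^\infty$.

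For (c), note that distinct strings of length $t_r$ have distinct $\sigma^\circ$. Hence the probability that $PM$ begins with an unmarked string is at most
$$\Pr\big(PM\text{ plays } a\text{ throughout }[t_r,t')\text{ against }T'\big)+\eta.$$
Outside this event, the plays against $F$ and against $T'$ agree at all positions below $t'$. The expected fraction of non-clashes against $F$ at time $t'$ is therefore at most $s_a(T_r,T')+\eta<1/N+\varepsilon$. This holds for every $r$, which proves (c). ∎

The obstacle is again the absence of a computable mistake bound. The coordinator does not have to know the bound, and the partner does not have to be computable.

**Proposition 17** *For each $\varepsilon>0$, one probabilistic player coordinates with probability at least $1-\varepsilon$ with every total player $F$ that has the following property: for some action $a$ and some computable $b$, $F$ has at most $b(|\sigma|)$ clashes with each $\sigma a^\infty$.*

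**Proof.** Use the lottery of Lemma 5 with $2^{1-c}\le\varepsilon$, and play in phases. When a phase starts at time $t$, consult the lottery and independently choose a uniformly random action, to be played throughout the phase. If nothing is drawn, end the phase after its first clash. If $e$ is drawn, run $\varphi_e(t)$ for one step per move, and end the phase once the computation has halted and the phase contains more than $\varphi_e(t)$ clashes.

Let $b=\varphi_e$. A phase in which $e$ is drawn and $a$ is chosen never ends. By Lemma 5(b), such a phase almost surely occurs if there are infinitely many phases. So there is almost surely a last phase. It contains finitely many clashes unless its computation diverges, and that has probability at most $\varepsilon$ by Lemma 5(a). ∎
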